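# Inverse Mixed Integer Knapsack Problem with Integer Modifications: A Polylogarithmic Approximation Threshold

Claude

*Autonomous unpublished manuscript*

We are given a mixed integer knapsack problem with $n$ items and budget $b$, and a feasible solution that takes every item fully or not at all. The inverse problem asks for the cheapest integer change of the profits, and of the costs of the unused items, that makes this solution optimal. We develop a randomized pseudo-polynomial algorithm with approximation ratio $O(\log^3(nb))$. It works for every nondecreasing separable objective function, including the weighted $l_1$-norm and Hamming distance. The ratio is best possible up to the exponent: already for the $\{0,1\}$ knapsack problem under the unweighted $l_1$-norm, the ratio $\log^{1-\varepsilon}(nb)$ would give quasi-polynomial algorithms for $NP$. If the costs of the used items may change too, even feasibility is strongly $NP$-hard.

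## 1 Introduction

The knapsack problem is $NP$-hard, but dynamic programming solves it in time polynomial in the input length and the budget $b$. We call such a running time *pseudo-polynomial*. This paper asks how much of this tractability is inherited by the inverse problem. We write $N=nb$, where $n$ is the number of items.

In inverse optimization one changes the data as little as possible so that a given solution becomes optimal. The subject goes back to Burton and Toint [8] and is surveyed by Heuberger [16]. If the changes may be real numbers, the inverse problem is a linear program whose separation problem is the original problem; see Ahuja and Orlin [1] and Bulut and Ralphs [7]. In this setting Huang [17] solved the inverse knapsack problem in pseudo-polynomial time. Requiring integer changes can alter the optimal value, as Ley and Merkert [18] showed for several problems, including knapsack.

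Roland, Figueira and De Smet [23] studied the inverse $\{0,1\}$ knapsack problem with integer changes. Under the $l_\infty$-norm they found a pseudo-polynomial algorithm. Under the $l_1$-norm they proved co-$NP$-hardness and gave integer programming models. Nguyen and Quoc [20] considered the fractional knapsack problem with changes of both profits and costs. They proposed two further topics: other objective functions, and the inverse mixed integer knapsack problem. To our knowledge, the best pseudo-polynomial guarantee so far under the $l_1$-norm, even in the $\{0,1\}$ case, is the factor $n$ given by an optimal $l_\infty$ solution.

The related partial inverse and interdiction problems are $\Sigma_2^p$-hard [9, 14, 15]. The approximation algorithms for knapsack interdiction [11, 25] approximate the profit left to the follower. They do not apply here, because the given solution has to become exactly optimal.

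We treat both topics of [20] together, and show that the best pseudo-polynomial ratio is $(\log N)^{\Theta(1)}$ under a standard complexity assumption.

- The inverse mixed integer knapsack problem has an $O(\log n\,\log b\,\log N)$-approximation under every nondecreasing separable objective function (Theorem 4.2).
- The $l_1$ problem of [23] is strongly $NP$-hard, and hard to approximate within $(\log N)^{1-\varepsilon}$ (Theorem 3.1).
- The algorithm keeps the costs of the used items fixed. Without this restriction no ratio is achievable (Theorem 3.2).

The algorithm rounds a fractional solution at random. If the rounding fails, some solution is still better than the given one. We show that this solution can be repaired after most further modifications, and this yields a violated valid inequality. The alternation of rounding and cutting is due to Carr et al. [10]. The repairs use absorbers in the spirit of [22], layered and weighted as in graph sparsification [5, 19]. The analysis uses a lemma of Alon, Hanneke, Holzman and Moran [2] from learning theory.

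Section 2 defines the problem. Section 3 proves the lower bounds under the $l_1$-norm. Section 4 develops the algorithm and extends it to several constraints and to interdiction.

## 2 Problem definition

The mixed integer knapsack problem (MKP) is

$$\max\Big\{\sum_{i=1}^n p_ix_i:\ \sum_{i=1}^n c_ix_i\le b,\ \ x_i\in X_i\ \text{ for } i=1,\dots,n\Big\},$$

where each $X_i$ is either $[0,d_i]$ or $\{0,1,\dots,d_i\}$. The data are positive integers, and $n,b\ge2$.

Once the integer variables are fixed, the continuous ones can be filled greedily. Hence some optimal solution has $c_ix_i\in\{0,\dots,b\}$ for all $i$, and dynamic programming solves (MKP) in pseudo-polynomial time.

Let $x^*$ be a feasible solution with $x_i^*\in\{0,d_i\}$ for all $i$. Put $I^0=\{i:x_i^*=0\}$ and $I^1=\{i:x^*_i=d_i\}$. As in [20], a *modification* replaces the data by

$$\tilde p_i=p_i+u_i-v_i,\qquad \tilde c_i=c_i+\lambda_i-\mu_i .$$

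Here $u_i,v_i,\lambda_i,\mu_i$ are nonnegative integers with given upper bounds $\bar u_i$, $\bar v_i\le p_i$, $\bar\lambda_i$ and $\bar\mu_i<c_i$. A modification is *feasible* if $x^*$ is an optimal solution for the new data. Its *expense* is

$$C(u,v,\lambda,\mu)=\sum_{i=1}^n\big(f_i(u_i+v_i)+f_i'(\lambda_i+\mu_i)\big).$$

The functions $f_i,f'_i$ are nondecreasing, rational-valued and computable in polynomial time, and they vanish at $0$. We call such an objective function *separable*. The weighted $l_1$-norm and the weighted Hamming distance are examples.

The inverse mixed integer knapsack problem (IMKP) asks for a feasible modification of minimum expense $\mathrm{OPT}$, where $\bar\lambda_i=\bar\mu_i=0$ for $i\in I^1$.

We denote by (IKP) the $l_1$ problem of [23]. In it $X_i=\{0,1\}$, the costs are fixed, the new profits are arbitrary nonnegative integers, and the expense is $\sum_i(u_i+v_i)$. Its optimum is at most $\sum_jp_j$. So it is the special case of (IMKP) with $\bar u_i=\sum_jp_j$ and $\bar v_i=p_i$.

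No polynomial-time algorithm achieves any ratio for (IKP) unless $P=NP$. Indeed, let $I^1$ consist of one item of cost $b$ and profit $b-1$, and let $p_i=c_i$ on $I^0$. Then $\mathrm{OPT}=0$ if and only if no subset of $I^0$ has total cost $b$. The next example shows that real modifications do not give a useful relaxation.

**Example 2.1.** Let $I^1$ contain $2k$ items with $p_i=c_i=2$, let $I^0$ contain $k+1$ items with $p_i=c_i=2k+1$, and let $b=4k+1$. The solutions better than $x^*$ swap $k$ items of $I^1$ for one item of $I^0$, and gain one unit. Raising every profit in $I^1$ by $1/k$ makes $x^*$ optimal at expense $2$. An integer modification of expense at most $k$ leaves some swap untouched. The ratio of the two optima therefore exceeds $n/6$.

For $\tau\ge0$ we define the *$\tau$-modification* of item $i$.

- If $i\in I^1$, take the largest $u_i\le\bar u_i$ with $f_i(u_i)\le\tau$.
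- If $i\in I^0$, take the largest $v_i\le\bar v_i$ and $\lambda_i\le\bar\lambda_i$ with $f_i(v_i)\le\tau$ and $f'_i(\lambda_i)\le\tau$.

The other variables of the item are zero. This modification is found by binary search and has expense at most $2\tau$. Let $p_i(\tau)$ and $c_i(\tau)$ be the resulting profit and cost.

**Proposition 1.** *For $\xi\in X_i$, the value $c_i(\tau)\xi$ is nondecreasing in $\tau$, and $p_i(\tau)(\xi-x_i^*)$ is nonincreasing in $\tau$. If a feasible modification in (IMKP) spends at most $\tau_i$ on each item $i$, then the $\tau_i$-modifications together are also feasible.*

**Proof.** We have $\xi-x_i^*\le0$ on $I^1$ and $\xi-x_i^*\ge0$ on $I^0$, which gives the first claim. The given modification satisfies $\tilde p_i\le p_i(\tau_i)$ on $I^1$. On $I^0$ it satisfies $\tilde p_i\ge p_i(\tau_i)$ and $\tilde c_i\le c_i(\tau_i)$. Passing to the $\tau_i$-modifications therefore keeps $x^*$ feasible, creates no new feasible solution, and does not increase the advantage of any solution over $x^*$. $\square$

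## 3 The problem under $l_1$-norm

We first encode hitting set problems by numbers with distinct small subset sums. Such numbers go back to Bose and Chowla [6], and a similar device was used for knapsack interdiction in [9]. We write $[m]=\{1,\dots,m\}$ and $s(J)=\sum_{j\in J}s_j$.

Let $2\le k\le m$, and choose a prime $\rho$ with $m<\rho\le2m$. Define

$$s_j=\sum_{t=0}^k(j^t\bmod\rho)\,(m\rho)^t\qquad(j\in[m]).$$

No carries occur in base $m\rho$ when these numbers are added. Thus $s(J)$ determines $|J|$ and the first $k$ power sums of $J$ modulo $\rho$. Newton's identities over $\mathbb F_\rho$ give, for all $J,F\subseteq[m]$,

$$s(J)=s(F)\ \text{ and }\ |F|\le k\quad\Longrightarrow\quad J=F. \tag{1}$$

**Proposition 2.** *Let $\mathcal F$ be a nonempty family of nonempty subsets of $[m]$, each of size at most $k$. In time $m^{O(k)}$ one can construct an instance of (IKP) whose optimum is the minimum size of a hitting set of $\mathcal F$. It has $N=m^{O(k)}$, and all profits and costs are at most $b$.*

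**Proof.** Let $T=|\mathcal F|+1$. The instance is as follows.

- Each $j\in[m]$ is an item of $I^1$ with profit and cost $Ts_j$.
- Each $F\in\mathcal F$ is an item of $I^0$ with profit and cost $Ts(F)+1$.
- The budget is $b=Ts([m])+1$.

The profit of $x^*$ is $b-1$, so a better solution has profit and cost exactly $b$. Reducing modulo $T$, we see that it contains exactly one item $F\in\mathcal F$. By (1), the elements that it omits are exactly those of $F$. Conversely, each such swap gains one unit.

Raising the profits of a hitting set by one cancels all these gains and creates no others. On the other hand, for each $F\in\mathcal F$ a feasible modification must change the item $F$ or an element of $F$. Replacing every changed item $F$ by one of its elements gives a hitting set whose size is at most the expense. $\square$

**Theorem 3.1.** *(IKP) is strongly $NP$-hard. A pseudo-polynomial algorithm for (IKP) with a constant ratio implies $P=NP$. For any fixed $\varepsilon\in(0,1)$, one with ratio $(\log N)^{1-\varepsilon}$ implies that every problem in $NP$ is solvable in quasi-polynomial time. For Las Vegas algorithms the same holds with the corresponding zero-error classes.*

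**Proof.** The first claim is Proposition 2 with $k=2$, applied to Vertex Cover.

For constant or slowly growing $k$, strong lower bounds for hitting sets are given in [12]. We need $k$ to be an arbitrarily large power of the logarithm of the input length. We therefore give a direct reduction, in which the gap comes from a disperser, as in Umans [24].

We use the following standard form of the PCP and parallel repetition theorems [4, 13, 21]. There is a constant $\gamma>0$ such that, for each integer $t\ge1$, a 3-CNF formula of length $\nu$ can be transformed in time $\nu^{O(t)}$ into

- a regular bipartite graph on a vertex set $V$,
- a label set $\Sigma$ with $|\Sigma|\le7^t$, and
- a nonempty relation $\Pi_{jj'}\subseteq\Sigma^2$ for each edge $jj'$.

If the formula is satisfiable, some labeling $V\to\Sigma$ satisfies all relations. Otherwise every labeling satisfies at most a fraction $2^{-\gamma t}$ of them. (The usual biregular instances are made regular by copying vertices.)

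Given an integer $M\ge2$, choose $t=O(\log M)$ with $2^{-\gamma t}<1/(2M^2)$. Put $D=\lceil\log_2(4|\Sigma|)\rceil=O(\log M)$.

We need sets $\Gamma(\beta)\subseteq[M]$, for $\beta\in\Sigma$, of size at most $D$, such that every $S\subseteq[M]$ with $|S|\le M/2$ contains $\Gamma(\beta)$ for fewer than $M$ labels $\beta$. If each $\Gamma(\beta)$ consists of $D$ independent uniform samples, the probability of failure is at most $2^M(|\Sigma|2^{-D})^M<1$. So such sets exist, and exhaustive search finds them in time $2^{M^{O(1)}}$.

Call a pair $(S,S')$ of subsets of $[M]$ *bad* for the edge $jj'$ if no $(\beta,\beta')\in\Pi_{jj'}$ has $\Gamma(\beta)\subseteq S$ and $\Gamma(\beta')\subseteq S'$. On the ground set $V\times[M]$, let $\mathcal F$ consist of the sets

$$\big(\{j\}\times([M]\setminus S)\big)\cup\big(\{j'\}\times([M]\setminus S')\big)$$

for all edges $jj'$ and their bad pairs. These sets are nonempty and have at most $2M$ elements. Badness is preserved under taking subsets. Hence a set $H$ with fibers $H_j\subseteq[M]$ hits $\mathcal F$ if and only if $(H_j,H_{j'})$ is bad for no edge $jj'$.

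If the formula is satisfiable, a satisfying labeling gives a hitting set of size at most $D|V|$.

Conversely, let $H$ be a hitting set of size at most $M|V|/8$. At most a quarter of the vertices have $|H_j|>M/2$, and by regularity they meet at most half of the edges. Give every other vertex $j$ a uniformly random label $\beta$ with $\Gamma(\beta)\subseteq H_j$. Each remaining edge is satisfied with probability at least $1/M^2$. So some labeling satisfies a fraction $1/(2M^2)$ of the edges, and the formula is satisfiable.

Proposition 2 now gives instances of (IKP) with gap $M/(8D)=\Omega(M/\log M)$ and $\log N=O(M\log M\log\nu)$. A large constant $M$ proves the second claim. For the third, take $M=\lceil\log\nu\rceil^{\lceil2/\varepsilon\rceil}$. Then $N$ and the time of the reduction are quasi-polynomial in $\nu$, and $(\log N)^{1-\varepsilon}=o(M/\log M)$. $\square$

In particular, deciding whether $\mathrm{OPT}$ is at most a given number is not in co-$NP$ unless $NP=\text{co-}NP$. This confirms the doubts expressed in [23]; compare the complexity discussions in [7, 18].

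Next we explain why (IMKP) fixes the costs in $I^1$.

**Theorem 3.2.** *If costs in $I^1$ may be modified, it is strongly $NP$-hard to decide whether a feasible modification exists, even if all variables are binary.*

**Proof.** Take a graph on $[m]$ without isolated vertices and an integer $K$ with $2\le K\le m$. We ask for an independent set of size $K$. Use the numbers $s_j$ with $k=2$, and let $T=m+2$.

- Each vertex $j$ is an item of $I^1$ with profit and cost $Ts_j$, and $\bar\lambda_j=1$.
- Each edge $F$ is an item of $I^0$ with cost $Ts(F)$ and profit $Ts(F)-1$.
- One extra item of $I^0$ has profit and cost $2$.
- The budget is $b=Ts([m])+K$, and all other modification bounds are zero.

Let $J=\{j:\lambda_j=1\}$, and suppose that $x^*$ is optimal. Since $x^*$ fits and the extra item cannot be added, $|J|\in\{K-1,K\}$. Replacing the two ends of an edge $F$ by the item $F$ and the extra item gains one unit. This swap fits if and only if $K-|J|+|F\cap J|\ge2$. Some edge meets $J$, so $|J|=K$. It follows that $J$ is independent.

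Conversely, let $J$ be an independent set of size $K$. Suppose that a better feasible solution omits the vertex set $V'$, uses the edges $F_1,\dots,F_\ell$, and uses the extra item $\theta\in\{0,1\}$ times. With $\Delta=\sum_ts(F_t)-s(V')$ we get

$$T\Delta+2\theta-|V'\cap J|\le0\qquad\text{and}\qquad T\Delta+2\theta-\ell>0 .$$

These inequalities force $\Delta=0$, $\theta=1$, $\ell\le1$ and $|V'\cap J|\ge2$. By (1), $V'$ is empty or an edge, which is a contradiction. $\square$

## 4 The problem under separable objective functions

We reduce (IMKP) to the following *blocking problem* (BP). We are given integers $n,W\ge2$ and $h\ge1$, and a set $S\subseteq\{0,\dots,nW\}$. Each item $i\in[n]$ has its own explicitly listed set $O_i$ of *options*. An option $o$ has a size $a(o)\in\{0,\dots,W\}$, a rational gain $g(o)$, and a level in $\{0,\dots,h\}$.

A *selection* $\sigma$ consists of one option $\sigma_i\in O_i$ for each item. It is *improving* if its total size lies in $S$ and its total gain is positive.

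A vector $z\in\{0,\dots,h\}^n$ *kills* the options in $O_i$ of level less than $z_i$. It is *blocking* if it kills an option of every improving selection. The task is to find a blocking vector that minimizes $|z|=\sum_iz_i$. We denote the minimum by $\mathrm{opt}$.

We assume that $(h,\dots,h)$ is blocking and that $0$ is not. For (BP), "polynomial" means polynomial in $W$, $h$ and the input length. In polynomial time, dynamic programming either confirms that $z$ is blocking or finds an improving selection that survives $z$.

**Proposition 3.** *A ratio $\varrho$ for (BP) with $W=b$ and $h=4n^2$ yields the ratio $4\varrho$ for (IMKP), with pseudo-polynomial extra time.*

**Proof.** Say that $\tau$ *works* if applying the $\tau$-modification to all items is feasible. The $\tau$-modifications stop changing at $\tau=\max_i\{f_i(\bar u_i),f_i(\bar v_i),f_i'(\bar\lambda_i)\}$. If this value does not work, the instance is infeasible by Proposition 1. If $0$ works, we have a solution of expense zero.

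Otherwise repeated halving finds a value $\tau_0$ that works while $\tau_0/2$ does not. It takes polynomially many steps, since the values of $f_i,f'_i$ have polynomial length. Proposition 1 gives $\tau_0/2<\mathrm{OPT}\le2n\tau_0$.

Let $\delta=\tau_0/(2n)$ and $S=\{0,\dots,b\}$. For every $j\in\{0,\dots,h\}$ and every $\xi\in X_i$ with $c_i(j\delta)\xi\in\{0,\dots,b\}$, give item $i$ an option with

$$\text{level } j,\qquad\text{size } c_i(j\delta)\xi,\qquad\text{gain } p_i(j\delta)(\xi-x_i^*).$$

We claim that $z$ is blocking if and only if the $z_i\delta$-modifications are feasible. If they are not feasible, some better solution has all $c_i(z_i\delta)x_i$ integral. It gives an improving selection with levels $z_i$, which survives $z$. Conversely, a surviving improving selection has levels at least $z_i$. By the monotonicity in Proposition 1, its values $\xi$ form a feasible solution better than $x^*$.

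A blocking vector $z$ thus gives expense at most $2\delta|z|$. On the other hand, take an optimal modification and round its expense on each item up to a multiple $z_i\delta$. We have $z_i\le h$, because $h\delta\ge\mathrm{OPT}$. This vector is blocking by Proposition 1, and $\delta|z|\le\mathrm{OPT}+n\delta\le2\,\mathrm{OPT}$. $\square$

We now solve (BP). Let $E=[n]\times[h]$ be the set of *actions*, and let $q=nh$. The action $e=(i,j)$ belongs to item $i$, has price $\pi_e=j$, and kills the options in $O_i$ of level less than $j$. A vector $z$ corresponds to the set

$$D(z)=\{(i,z_i):z_i\ge1\},$$

which has total price $|z|$ and at most one action per item.

Let $r$ be the least positive integer with $\binom r{\lfloor r/2\rfloor}>rW+1$. Then $r=O(\log W)$. Put

$$K=4r\ln^2(q+1)+3,\qquad L=\big\lceil24r^2(1+\ln n)+4K\big\rceil .$$

**Rounding.** Fix a nonnegative rational vector $y=(y_e)_{e\in E}$. Call the action $(i,j)$ *heavy* if $L\sum_{j'\ge j}y_{(i,j')}\ge1$, and *light* otherwise. The light actions of one item have total $y$-value less than $1/L$.

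Independently for each item, we draw at most one of its light actions, taking $e$ with probability $Ly_e$. Let $R$ be the set of drawn actions. Let $\hat z_i$ be the largest $j$ such that $(i,j)$ is heavy or drawn, or $0$ if there is none. Then $\Pr[\hat z_i\ge j]\le L\sum_{j'\ge j}y_{(i,j')}$ for $j\ge1$. Summing over $i$ and $j$ gives

$$\mathbb E|\hat z|\le L\sum_{e\in E}\pi_ey_e. \tag{2}$$

An option is *safe* if no heavy action kills it. For a selection $\sigma$ of safe options we use the following terms.

- A *move* $m$ at item $i$ replaces $\sigma_i$ by another safe option. Its size $a(m)$ and gain $g(m)$ are the resulting changes, so $|a(m)|\le W$.
- An *exchange* is a nonempty set of moves at distinct items with total size zero and nonnegative total gain. It is *short* if it has at most $r$ moves. Applying an exchange to an improving selection gives an improving selection.
- A *threat* is a light action that kills an option of $\sigma$.
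- An *escape* from a threat $e$ is a move at the item of $e$ to an option that $e$ does not kill.

For a set $B$ of items, let $\mathcal M(\sigma,B)$ be the set of moves that lie in some short exchange using no item of $B$. This set shrinks as $B$ grows. It can be computed in polynomial time, together with the exchanges, by a dynamic program that maximizes the gain for each number of moves and each total size.

Let $P(\sigma,B)$ be the set of threats at items outside $B$ that have no escape in $\mathcal M(\sigma,B)$. Our first aim is to show that this set has small $y$-value for all surviving selections at once.

A family $\mathcal C$ of pairs $(P,Q)$ of disjoint sets *shatters* a set $T$ if, for every $T'\subseteq T$, some pair has $T'\subseteq P$ and $T\setminus T'\subseteq Q$. The next statement is the disambiguation lemma of Alon, Hanneke, Holzman and Moran [2]. We include their argument to fix the constants.

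**Proposition 4.** *Suppose that the ground set has at most $q$ elements and that $\mathcal C$ shatters no set of size $r$. Then there is a family $\mathcal H$ with $\ln|\mathcal H|\le2r\ln^2(q+1)$ such that every $(P,Q)\in\mathcal C$ has some $H\in\mathcal H$ with $P\subseteq H$ and $H\cap Q=\emptyset$.*

**Proof.** For $\mathcal C'\subseteq\mathcal C$, let $s(\mathcal C')$ be the number of sets that $\mathcal C'$ shatters. If $\mathcal C'$ is nonempty, then $1\le s(\mathcal C')\le(q+1)^r$.

For an element $e$, let $\mathcal C'_+$ and $\mathcal C'_-$ consist of the pairs in $\mathcal C'$ with $e\in P$ and with $e\in Q$, respectively. A set $T$ shattered by either family omits $e$. If both shatter $T$, then $\mathcal C'$ also shatters $T\cup\{e\}$. Hence $s(\mathcal C')\ge s(\mathcal C'_+)+s(\mathcal C'_-)$.

Given $(P,Q)$, start with $\mathcal C'=\mathcal C$ and scan the elements in a fixed order. Tentatively put $e$ in $H$ if and only if $s(\mathcal C'_+)\ge s(\mathcal C'_-)$. If this decision conflicts with $(P,Q)$, reverse it, and replace $\mathcal C'$ by whichever of $\mathcal C'_+,\mathcal C'_-$ contains $(P,Q)$.

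Each reversal at least halves $s(\mathcal C')$, so there are at most $r\log_2(q+1)$ reversals. Their positions determine $H$. Thus at most $(q+1)^{r\log_2(q+1)}$ sets $H$ arise. $\square$

**Proposition 5.** *With probability at least $3/4$, every selection $\sigma$ that survives $\hat z$ and every set $B$ of items satisfy*

$$L\,y(P(\sigma,B))\le2|B|+K. \tag{3}$$

**Proof.** Let $Q(\sigma,B)$ be the set of light actions at items outside $B$ that are not threats. Let $\mathcal C$ consist of the pairs $(P(\sigma,B),Q(\sigma,B))$ for all selections $\sigma$ of safe options and all $B$. Its ground set is the set of light actions, and it does not depend on $R$.

Suppose that $\mathcal C$ shatters a set $T$ of $r$ actions, and let $J$ be the set of their items. For each $T'\subseteq T$ of size $\lfloor r/2\rfloor$, choose $(\sigma',B')$ with $T'\subseteq P(\sigma',B')$ and $T\setminus T'\subseteq Q(\sigma',B')$. Note that $B'\cap J=\emptyset$.

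The total size of $\sigma'$ on $J$ lies in $\{0,\dots,rW\}$. By the choice of $r$, two different subsets $T',T''$ give selections $\sigma',\sigma''$ of the same total size on $J$. We may assume that the total gain of $\sigma''$ on $J$ is at least that of $\sigma'$.

Since $|T'|=|T''|$, there is an action $e\in T'\setminus T''$. It is a threat for $\sigma'$ but not for $\sigma''$. The moves that turn $\sigma'$ into $\sigma''$ on $J$ therefore form a short exchange that avoids $B'$ and contains an escape from $e$. This contradicts $e\in P(\sigma',B')$.

So Proposition 4 gives a family $\mathcal H$ of sets of light actions. For each $H\in\mathcal H$, independence between the items gives $\mathbb E\,2^{-|R\cap H|}\le \exp(-Ly(H)/2)$. Apply Markov's inequality to $\sum_{H}2^{-|R\cap H|}\exp(Ly(H)/2)$. With probability at least $3/4$, all $H\in\mathcal H$ satisfy

$$Ly(H)\le2|R\cap H|+2\ln(4|\mathcal H|)\le2|R\cap H|+K .$$

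Now let $\sigma$ survive $\hat z$. Its options are safe, and every drawn action at an item outside $B$ lies in $Q(\sigma,B)$. Take $H\in\mathcal H$ that contains $P(\sigma,B)$ and misses $Q(\sigma,B)$. At most one action is drawn per item, so $|R\cap H|\le|B|$. This proves (3). $\square$

**Absorbers.** Different moves may lie in unrelated exchanges. We next find one small set of items that serves all of them. From here on $\sigma$ is fixed, and we write $\mathcal M(B)$ and $P(B)$.

**Proposition 6.** *Given $B$, one can find in polynomial time a set $A$ of at most $2r^2$ items outside $B$ such that every move in $\mathcal M(B\cup A)$ can be completed to an exchange by moves at items of $A$. If $\mathcal M(B)\ne\emptyset$, then $A\neq\emptyset$.*

**Proof.** Start with $A=\emptyset$. To *reserve* a move $m\in\mathcal M(B\cup A)$ means to choose a short exchange $Y\ni m$ avoiding $B\cup A$, and to add its items to $A$. The exchanges of different reserved moves use disjoint sets of items.

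For each $\eta\in\{1,0,-1\}$, some subset of $Y$ has total size $\eta\,a(m)$ and total gain at least $\eta\,g(m)$. These subsets are $\{m\}$, $\emptyset$ and $Y\setminus\{m\}$. Hence every $\{-1,0,1\}$-combination of reserved moves can be *realized*: there are moves at distinct items of $A$ with the same total size and at least the same total gain.

We build a list $\mathcal L_1$. As long as some $m\in\mathcal M(B\cup A)$ has a size that is not a $\{-1,0,1\}$-combination of the sizes in $\mathcal L_1$, we reserve $m$ and append it to $\mathcal L_1$. The sizes in the list have distinct subset sums. A list of length $r$ would give $2^r\le rW+1$, so $|\mathcal L_1|<r$. Keeping $A$, we build a second list $\mathcal L_2$ in the same way. Since $3^r=W^{O(1)}$, all combinations can be enumerated.

If $\mathcal M(B\cup A)$ is now empty, we stop. Otherwise, for each move $m$ in this set and each $t\in\{1,2\}$, fix a representation

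$$a(m)=\sum_{m'\in\mathcal L_t}\eta_{m'}a(m'),\qquad\eta_{m'}\in\{-1,0,1\},$$

and put

$$\Delta_t(m)=g(m)-\sum_{m'\in\mathcal L_t}\eta_{m'}g(m').$$

Choose $m^*$ and $t^*$ that maximize $|\Delta_t(m)|$, and reserve $m^*$. In total $|A|\le(2r-1)r$.

Let $m\in\mathcal M(B\cup A)$ for this final $A$. Take $m$ together with a realization of the negative of its representation in $\mathcal L_{3-t^*}$. These moves have total size zero and total gain at least $\Delta_{3-t^*}(m)$.

Next consider $m^*$ minus its representation in $\mathcal L_{t^*}$. Realizing this combination or its negative gives total size zero and total gain at least $|\Delta_{t^*}(m^*)|$.

The two sets of moves use disjoint items. By the choice of $m^*$ and $t^*$, their union has nonnegative gain, so it is the required exchange. Finally, if $\mathcal M(B)\neq\emptyset$, then at least one move is reserved. $\square$

**A valid inequality.** Suppose that $\hat z$ is not blocking, and let $\sigma$ be an improving selection that survives it. Put $B_0=\emptyset$. For $k=1,\dots,n$, let $A_k$ be the set given by Proposition 6 for $B_{k-1}$, and put $B_k=B_{k-1}\cup A_k$. Define

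$$T_k=P(B_k)\cup\{\text{light actions at items of }B_k\}.$$

Then $T_1\subseteq\dots\subseteq T_n$. Moreover $\mathcal M(B_n)=\emptyset$. Otherwise all $A_k$ would be nonempty, so $B_n$ would contain all items and no exchange could avoid it. Thus $T_n$ contains every threat.

For $e\in T_n$, let $\kappa(e)$ be the least $k$ with $e\in T_k$, and set $\alpha_e=1/\kappa(e)$. For all other actions set $\alpha_e=0$. The vector $\alpha$ is computed in polynomial time.

**Proposition 7.** *Every blocking vector $z$ satisfies $\sum_{e\in D(z)}\alpha_e\ge1/2$. If (3) holds for $\sigma$ and all $B$, then $\sum_{e\in E}\alpha_ey_e\le1/4$.*

**Proof.** Let $D=D(z)$, and suppose that $\sum_{e\in D}\alpha_e<1/2$. Then $|D\cap T_k|<k/2$ for all $k$. We construct an improving selection that survives $z$.

We assign one of the sets $A_j$ to each threat in $D$, in order of nondecreasing $\kappa$. Let $e$ be the current threat and let $k=\kappa(e)$. Then $k\ge3$. Since $e\notin T_{k-1}$, its item lies outside $B_{k-1}$, and it has an escape $m\in\mathcal M(B_{k-1})$.

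Among $A_1,\dots,A_{k-1}$, discard every set that contains the item of a light action of $D$, and every set assigned to an earlier threat. Each discarded set is due to an action in $(D\cap T_k)\setminus\{e\}$, and each such action accounts for at most two sets. So fewer than $k-2$ sets are discarded. Assign a remaining set $A_j$ to $e$. As $m\in\mathcal M(B_j)$, Proposition 6 completes $m$ to an exchange by moves at items of $A_j$.

These exchanges use disjoint sets of items. Indeed, the threats in $D$ belong to distinct items, none of these items lies in an assigned set, and the assigned sets are disjoint. Applying all the exchanges to $\sigma$ gives an improving selection $\sigma'$.

The options of $\sigma'$ are safe, so no heavy action kills them. Each threat in $D$ has been escaped. At the item of any other light action of $D$, the option of $\sigma$ is unchanged, and that action does not kill it. Hence $\sigma'$ survives $z$, and $z$ is not blocking.

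For the second claim, recall that the light actions of one item have total $y$-value less than $1/L$. Together with (3), this gives

$$L\,y(T_k)\le3|B_k|+K\le6r^2k+K .$$

Summation by parts yields

$$\sum_{e\in E}\alpha_ey_e=\sum_{k=1}^{n-1}\frac{y(T_k)}{k(k+1)}+\frac{y(T_n)}n\le\frac{6r^2(1+\ln n)+K}{L}\le\frac14 .\qquad\square$$

**The algorithm.** We combine these inequalities by multiplicative weights [3]. For $\Lambda=1,2,4,\dots$, set $\omega_e=1$ for all $e\in E$ and perform $\lceil11\Lambda\ln q\rceil$ rounds. In each round put

$$y_e=\frac{\Lambda\,\omega_e}{\pi_e\,\omega(E)},$$

so that $\sum_e\pi_ey_e=\Lambda$. Draw $\hat z$ repeatedly until one of the following cases occurs.

**Case 1:** $\hat z$ is blocking and $|\hat z|\le4L\Lambda$. Output $\hat z$ and stop.

**Case 2:** $\hat z$ is not blocking, and the vector $\alpha$ computed from it satisfies $\sum_e\alpha_ey_e\le1/4$. Multiply every $\omega_e$ by $1+\alpha_e/\pi_e$ and end the round.

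**Theorem 4.1.** *The algorithm runs in expected polynomial time. Its output is always a blocking vector with $|\hat z|\le8L\cdot\mathrm{opt}$, where $L=O(\log^2W\log n+\log W\log^2(nh))$.*

**Proof.** By (2) and Markov's inequality, $|\hat z|\le4L\Lambda$ with probability at least $3/4$. By Propositions 5 and 7, each draw therefore leads to one of the two cases with probability at least $1/2$.

Suppose that $\Lambda\ge\mathrm{opt}$, and let $D^*$ be the set of actions of an optimal vector. A round that ends in Case 2 multiplies $\omega(E)$ by

$$1+\frac1\Lambda\sum_e\alpha_ey_e\le1+\frac1{4\Lambda}.$$

We have $\ln(1+s)\ge s\ln2$ for $s\in[0,1]$. So by Proposition 7, the same round increases $\sum_{e\in D^*}\pi_e\ln\omega_e$ by at least $(\ln2)/2$. After $t$ such rounds,

$$\frac{t\ln2}2\le\sum_{e\in D^*}\pi_e\ln\omega_e\le\Lambda\ln\omega(E)\le\Lambda\ln q+\frac t4 .$$

This implies $t<11\Lambda\ln q$. Hence the algorithm stops no later than at the first $\Lambda\ge\mathrm{opt}$, and this value satisfies $\Lambda<2\,\mathrm{opt}\le2q$. The bound on $|\hat z|$ follows. There are $O(q\log q)$ rounds in total, so all numbers have polynomial length. $\square$

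Proposition 3 and Theorem 4.1 together give our main result.

**Theorem 4.2.** *Under every separable objective function, (IMKP) has a Las Vegas algorithm that either correctly reports infeasibility or returns a feasible modification of expense*

$$O\big(\log n\,\log b\,\log(nb)\big)\cdot\mathrm{OPT}.$$

*Its expected running time is polynomial in $b$ and the input length. The profits, the weights and the modification bounds may be given in binary.*

The method also covers several related problems.

**Corollary 4.3.** *The following ratios are achieved by Las Vegas algorithms.*

1. *For a fixed integer $s\ge1$, (IMKP) under the weighted $l_s$-norm has ratio $O(\log^{3/s}N)$ in pseudo-polynomial time.*
2. *Consider a $\{0,1\}$ program with $k$ linear constraints whose coefficients are integers in $[-\Delta,\Delta]$. Its inverse problem with integer profit modifications and a separable objective function has ratio $O(k^2\log^3(n\Delta))$, in time polynomial in $(n\Delta)^k$ and the input length.*
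3. *Deleting items of minimum total weight, so that the optimum of a $\{0,1\}$ knapsack problem is at most a given target, has ratio $O(\log^3N)$ in pseudo-polynomial time.*
4. *Theorem 4.2 extends to every feasible rational $x^*$, with fixed costs for the items with $x_i^*>0$. The running time is multiplied by $U^{1+\log_2(b+1)}$, where $U=1+\max_i(\bar u_i+\bar v_i)$.*

**Proof.** For the first claim, apply Theorem 4.2 to the $s$-th power of the norm.

For the second, change the sizes in Proposition 3. For the choice $x_i=\xi$, multiply the $i$-th column by $\xi$, add $\Delta$ to each entry, and read the entries as digits in base $2n\Delta+1$. No carries occur, so the total size determines all left-hand sides. Let $S$ consist of the totals that satisfy the constraints. Then $\log W=O(k\log(n\Delta))$, and Theorem 4.1 applies.

For the third, let the $\tau$-modification delete an item exactly when its weight is at most $\tau$. At level $j$ an item may be left out, and it may be packed unless its $j\delta$-modification deletes it. The gain of an option is its profit minus $1/n$ times the target. The proof of Proposition 3 is otherwise unchanged.

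For the fourth, let $J=\{i:0<x_i^*<d_i\}$. Among the integer items of $J$, choose a maximal subset $J_0$ whose costs have distinct subset sums. These sums are at most $b$, so $|J_0|\le\log_2(b+1)$.

Every other integer item $i\in J$ has $c_i=\sum_{j\in J_0}\eta_jc_j$ with $\eta_j\in\{-1,0,1\}$. We can move from $x^*$ along this relation in both directions, so optimality forces $\tilde p_i=\sum_j\eta_j\tilde p_j$. Likewise, all continuous items of $J$ must have the same ratio $\tilde p_i/c_i$.

Thus the new profits of $J_0$ and of at most one continuous item determine all new profits in $J$. We enumerate them and discard the choices that violate integrality or the bounds. For each remaining choice we run the algorithm with the items of $J$ fixed; Proposition 1 holds trivially for fixed items. We return the cheapest result. $\square$

## 5 Conclusions

With real modifications, the inverse knapsack problem is solvable exactly in pseudo-polynomial time. With integer modifications, the best pseudo-polynomial ratio lies between $(\log N)^{1-\varepsilon}$ and $O(\log^3N)$, unless $NP$ has quasi-polynomial Las Vegas algorithms. The lower bound holds for the $\{0,1\}$ problem under the unweighted $l_1$-norm. The upper bound holds for the mixed integer problem under all separable objective functions.

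We have not determined the exponent between $1$ and $3$. It also remains open whether the algorithm can be made deterministic, and whether the enumeration in the last part of Corollary 4.3 can be avoided.
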